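# Gauge Descent: How Many Gradients an Equivariant Optimizer Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalent parameterizations of a neural network can have arbitrarily different curvature. We ask how many gradients an optimizer must process at once to converge as fast as if it had been given the best parameterization. The answer is the rank of the symmetry group. Let $\kappa_G$ be the smallest condition number of a quadratic loss over the orbit of a reductive group $G$. We give an optimizer that converges in $\tilde O(\sqrt{\kappa_G})$ steps using sets of $\tilde O(r(G))$ gradients. The rank $r(G)$ is $1$ for rescalings, the head dimension for attention symmetries, and essentially the number of neurons of a layer for Kronecker reparameterizations. In all three cases the set size is optimal up to logarithms. In the last two, smaller sets can force the unaccelerated rate $\kappa_G$. The same threshold gives the number of rank-1 per-example gradients needed for exact equivariance. As special cases, we obtain near-optimal Kronecker preconditioners without any independence assumption, and we reduce the cost of near-optimal diagonal preconditioning from $\tilde O(\kappa_G^{3/2})$ to $\tilde O(\kappa_G^{1/2})$ matrix-vector products.

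## 1 Introduction

Two principles guide recent work on processing gradients: respect the symmetries of the parameters, and use sets of gradients to see curvature. Gelberg et al. [1] build GradMetaNet on both. They treat neuron permutations, and leave rescalings and the general linear symmetries of attention to future work. They also show that a set of gradients carries more information than its average, which leaves open how large the set should be.

The symmetries left open are the ones that affect conditioning. A permutation preserves the spectrum of the Hessian, while a rescaling or a change of basis in an attention head can distort it without limit. For these groups, equivariance alone is a weak requirement, since an optimizer can be equally slow in every parameterization. The natural goal is to be as fast in every parameterization as an accelerated method is in the *best* one. We show that this goal is attainable and that it links the two principles: the symmetry group determines the size of the gradient set.

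**Our approach.** Our optimizer, *gauge descent*, searches for the best parameterization using three ingredients. (1) **Operator-norm geometry:** a softened condition number is convex along the group and nearly dimension-free smooth in operator norm, so polylogarithmically many updates suffice. (2) **One-sided damping:** damping only the lower end of the spectrum preserves convexity and keeps each update cheap, even when the family of preconditioners is not closed under addition. (3) **Small sets:** the update direction can be estimated from a number of vectors proportional to the rank of the group, which can be far below its dimension.

We prove the resulting rate for every reductive group (Theorem 6.1). We then show that for attention and Kronecker groups, acceleration is impossible with much smaller sets (Theorem 6.2). Finally, we determine how many per-example gradients make the optimizer exactly equivariant (Theorem 6.4).

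## 2 Related Work

Equivariant optimizers include Path-SGD [2] and undamped K-FAC [3], and symmetry teleportation [4] moves along orbits to speed up training. Recent papers document the failure of standard optimizers to respect transformer symmetries [5] and design updates that respect them [6, 7]. Our question is whether an optimizer can match the best point of the orbit.

That question has mainly been studied for diagonal preconditioners. The closest result is by Jambulapati et al. [8], who find a near-optimal diagonal preconditioner with $\tilde O(\kappa_G^{3/2})$ matrix-vector products. Their framework covers nonnegative combinations of a given dictionary of matrices, and Kronecker products do not form such a family. Methods for general convex functions [9, 10] have overheads that depend on the dimension or on the initial conditioning. Doğan, Ergür and Tsigaridas [11] showed that optimal preconditioning over a reductive group is geodesically convex and studied Riemannian gradient methods for it. To our knowledge, no accelerated rate with polylogarithmic overhead was known, even for diagonal groups.

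We borrow several tools. Convexity along a group and descent by its moment map come from Kempf–Ness theory [12, 13]. That theory also gives sample thresholds for the existence of Kronecker maximum likelihood estimators [14, 15]. Steepest descent on a soft maximum in $\ell_\infty$ geometry comes from maximum flow algorithms [16, 17], and a decreasing damping parameter is used in [8]. Our lower bound adapts the block Krylov reduction of Chewi et al. [18]; see also [19, 20].

## 3 Background

**Notation.** The parameter space is $\mathbb R^P$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. For $A\succ0$, $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The notation $\tilde O$ hides powers of logarithms of $P$, of condition numbers, and of the inverse target error. Arithmetic is exact.

**The local model.** We minimize
$$L(\theta)=\tfrac12\theta^\top F\theta-c^\top\theta,\qquad F\succ0,$$
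where $\theta$ is the displacement from the current weights. When $F$ is a Fisher matrix, the minimizer is the natural gradient step. The error is
$$\operatorname{err}(\theta)=\frac{L(\theta)-\min L}{L(0)-\min L}.$$

**Sets of gradients.** An optimizer with *set size* $b$ is given $c=-\nabla L(0)$. In each *step* it chooses $b$ points and receives $\nabla L$ at all of them. Equivalently, it receives $b$ products $Fv$. Between steps it may use any computation and any randomness.

This model also describes networks that process per-example gradients $\xi_1,\dots,\xi_n$. If $F=\frac1n\sum_i\xi_i\xi_i^\top$, then $Fv=\frac1n\sum_i\langle\xi_i,v\rangle\xi_i$ is a weighted pooling of those gradients. Thus $T$ steps with set size $b$ correspond to $T$ pooling layers with $b$ parameter-shaped channels.

## 4 Symmetries of Curvature

**Reparameterizations.** Let $h$ be a linear symmetry of the network. Replacing the weights by their image under $h^{-1}$ turns $L$ into $L\circ h$, $F$ into $h^\top Fh$, and $\xi_i$ into $h^\top\xi_i$. An optimizer is *$G$-equivariant* if, for every $h\in G$, its iterates on the transformed problem have the law of $h^{-1}$ times its iterates on the original one. The definition also applies to reparameterizations that are not symmetries of the network, such as those of K-FAC.

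**Definition 4.1.** Let $G\subset\mathrm{GL}_P(\mathbb R)$ be a closed subgroup that is closed under transposition, and let $\mathfrak p$ be the space of symmetric matrices in its Lie algebra. We call $G$ *reductive* if each of its elements is $e^Xo$ with $X\in\mathfrak p$ and $o\in G$ orthogonal. We define
$$\kappa_G(F)=\min_{g\in G}\operatorname{cond}(g^\top Fg).$$

We always adjoin the positive scalars to $G$. This leaves $\kappa_G$ unchanged and gives $I\in\mathfrak p$. The minimum is attained because the sets $\{g\in G:I\preceq g^\top Fg\preceq tI\}$ are compact.

**Definition 4.2.** Split $\mathbb R^P$ orthogonally into $\mathfrak p$-invariant blocks $V_\alpha$. The rank of a block is the largest dimension of a subspace of commuting matrices in $\mathfrak p|_{V_\alpha}$. The *rank* $r(G)$ is the largest rank of a block, minimized over splittings.

| Group | Action | Blocks | $r(G)$ at most |
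|---|---|---|---|
| Rescalings | any reductive diagonal group | single parameters | $1$ |
| Attention | $(W_Q,W_K)\mapsto(W_QR,\,W_KR^{-\top})$ in each head | rows of length $d_k$ | $d_k$ |
| Kronecker | $W\mapsto R_1WR_2$ in each $m\times n$ layer | layers | $\max(m+n-1)$ |

The bounds do not grow with the number of heads or layers, and permutations may be included. Value–output pairs and low-rank adapters behave like query–key pairs.

**Gauges.** We say that $G$ has a *gauge of dimension $k$* if it contains an element $h_R$ for every $R\in\mathrm{GL}_k$ with $\det R>0$, acting as follows. It maps one weight matrix $W$ with $k$ columns to $WR$, maps at most one other matrix $W'$ to $W'R^{-\top}$, and fixes the remaining parameters. Attention and Kronecker groups have gauges with $k\ge r(G)/2$, after transposing a layer if needed.

**Layerwise groups.** We call $G$ *layerwise of size $s$* if the parameters split into $m_\alpha\times n_\alpha$ matrices with $m_\alpha+n_\alpha\le s$, and every $g\in G$ maps each of these blocks onto a block by left and right multiplication. In the table, $s$ is one more than the last column.

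## 5 Gauge Descent

Assume $I\preceq F\preceq KI$ with $K\ge2$, and let $\kappa\ge\kappa_G(F)$ be known. For $g\in G$ and damping $\lambda>0$, put
$$A=g^\top Fg,\qquad B=g^\top(F+\lambda I)g,\qquad
\Phi_\lambda(g)=\tfrac1p\log\operatorname{tr}A^p+\tfrac1p\log\operatorname{tr}B^{-p}.$$
Only the second term is damped. Given an accuracy $\delta\in(0,1]$, set
$$p=2\Big\lceil\frac{\log 2P}{\delta}\Big\rceil,\quad \Delta=2+2\log K,\quad \eta=\frac{\delta}{p\Delta},\quad \tau=\frac{\delta}{10\Delta},\quad \gamma=\frac{\tau}{4Pp},$$
$$J=\Big\lceil\frac{p\Delta^2}{\delta^2}\log\frac K\delta\Big\rceil,\qquad b=\Big\lceil\frac{600\,r(G)J}{\tau^2}\Big\rceil.$$
Chebyshev approximation gives a polynomial $q$ of degree $O(\sqrt\kappa\log(1/\gamma))$ with $|1-xq(x)|\le\gamma$ on $[1/(165\kappa),1]$.

Start from $g=I$ and $\lambda=K$. Repeat the following $J$ times, with fresh standard Gaussian vectors $z_1,\dots,z_b,z_1',\dots,z_b'$.

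(I) **Stiff directions.** Compute $x_i=A^{p/2}z_i$ and $a=\big(\frac2b\sum_i\|x_i\|^2\big)^{1/p}$.

(II) **Flat directions.** Let $N=aI+\lambda g^\top g$ and $Q=q(N^{-1}B)N^{-1}$. Compute $y_i=Q^{p/2}z_i'$.

(III) **Pooling.** Let
$$\hat D=\frac{\sum_ix_ix_i^\top}{\sum_i\|x_i\|^2}-\frac{\sum_iy_iy_i^\top}{\sum_i\|y_i\|^2},$$
and choose $X\in\mathfrak p$ with $\|X\|\le1$ that maximizes $\operatorname{tr}(\hat DX)$.

(IV) **Update.** Set $g\leftarrow ge^{-\eta X/2}$ and $\lambda\leftarrow\lambda e^{-\delta\eta/\Delta}$.

Finally, run conjugate gradients on $L\circ g$. Within the loop, only (I) and (II) use gradients, and they process the $b$ vectors in parallel.

## 6 Theoretical Analysis

**Matching the best parameterization.** Our main result applies to every reductive group.

**Theorem 6.1.** *Let $G$ be reductive, $I\preceq F\preceq KI$, $\kappa\ge\kappa_G(F)$, and $\Lambda=\delta^{-1}\log(2PK/\delta)$. The loop of gauge descent has set size $O(r(G)\Lambda^6)$ and takes $O(\sqrt\kappa\,\Lambda^6)$ steps. With probability at least $0.99$ it returns $g\in G$ such that*
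$$\operatorname{cond}(g^\top Fg)\le e^{5\delta}\kappa_G(F).$$
*Another $O(\sqrt\kappa\log(2/\varepsilon))$ steps, with one gradient each, give error at most $\varepsilon$.*

**Necessity of sets of gradients.** The lower bounds hold for all optimizers in the model of Section 3, equivariant or not.

**Theorem 6.2.** *Let $\kappa>1$, and consider a randomized optimizer that takes $T$ steps with set size $b$. In each case below there is a distribution over problems with $\kappa_G(F)\le\kappa$ and $I\preceq F\preceq\kappa^2I$ on which the bound holds with probability greater than $1/2$.*

*(a) If $G$ has a gauge of dimension $k\ge8(T+2)(bT+1)$, then*
$$\operatorname{err}\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2T+2}.$$

*(b) For any $G$, if $P\ge8(T+2)(bT+1)$, then*
$$\operatorname{err}\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T+2}.$$

Part (b) shows that the step count in Theorem 6.1 is optimal up to logarithms when $P$ is large. Part (a) is the rate of plain gradient descent, so small sets lose acceleration entirely. This identifies the set size.

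**Corollary 6.3.** *Fix $\nu\ge1$, and let $G$ have a gauge of dimension $k$. Suppose that, for all $\kappa$ and $K$, an optimizer reaches error $1/4$ with probability at least $1/2$ within $\sqrt\kappa\log^\nu(2PK)$ steps. Then, already for some $K$ polylogarithmic in $P$, its set size is $\Omega_\nu(k/\log^{4\nu}(2P))$.*

**Exact equivariance.** Gauge descent starts from $g=I$, so it depends logarithmically on the parameterization it is given. One set of per-example gradients removes this dependence. Suppose that $\xi_1,\dots,\xi_n$ are i.i.d. and that, for some $\beta\in(0,1]$,
$$\mathbb E\,\xi\xi^\top=F,\qquad \Pr\big(\langle\xi,v\rangle^2\ge\beta\,v^\top Fv\big)\ge\beta\quad\text{for all }v.\tag{1}$$
The first condition says that $F$ is the Fisher matrix. The second is the small-ball condition [21]. It allows rank-1 gradients and dependence between activations and backpropagated signals.

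**Theorem 6.4.** *(a) Let $G$ be reductive and layerwise of size $s$, let $\kappa\ge\kappa_G(F)$, and assume (1). Given $n=O(\beta^{-1}s\log(2\kappa P/\beta))$ per-example gradients, an exactly $G$-equivariant optimizer attains the guarantees of Theorem 6.1 with probability at least $0.97$. The guarantees hold with $K=\operatorname{poly}(\kappa P/\beta)$, however large $\operatorname{cond}(F)$ is.*

*(b) Let $G$ have a gauge of dimension $k$. Consider $n<k$ gradients that have rank at most one on each matrix of the gauge. No equivariant rule, deterministic or randomized, produces a positive definite preconditioner from these gradients alone.*

All proofs are in Appendix A.

## 7 Applications

### 7.1 Diagonal Preconditioning

Let $G$ be the positive diagonal group, and let $F$ be given explicitly. If $H\preceq F\preceq\kappa H$ with $H$ diagonal, then also $H\preceq\operatorname{diag}F\preceq\kappa H$. After scaling by $\operatorname{diag}F$ we may therefore take $K=\max(2,\kappa^2)$. The matrix $N$ is diagonal, and (III) takes the signs of the diagonal of $\hat D$.

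Theorem 6.1 thus finds an $e^{5\delta}$-optimal diagonal preconditioner in $\tilde O(\operatorname{nnz}(F)\sqrt\kappa)$ arithmetic operations for fixed $\delta$, where $\operatorname{nnz}$ counts nonzero entries. This improves the exponent $3/2$ of [8] to $1/2$. Up to logarithms, finding the best diagonal preconditioner costs no more than using it for one solve.

### 7.2 Kronecker Preconditioning

K-FAC derives its factors by treating activations and backpropagated signals as independent. Theorem 6.1 competes with the best Kronecker preconditioner for an arbitrary $F$, including one that couples different layers.

No $P\times P$ matrix has to be formed. The matrix $N$ is diagonalized by the eigenvectors of the factors of $g^\top g$. In each layer, the unit ball of $\mathfrak p$ is the convex hull of the matrices $Y\otimes I$ and $I\otimes Z$ with $Y,Z$ symmetric contractions. Hence (III) takes the matrix sign of whichever partial trace of that layer's block of $\hat D$ has the larger trace norm.

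### 7.3 Nonquadratic Losses

Suppose that $I\preceq g_*^\top\nabla^2f(\theta)g_*\preceq\kappa I$ for all $\theta$ and an unknown $g_*\in G$. Run the loop on $F=\nabla^2f(0)$ using Hessian-vector products. Since $\kappa^{-1}F\preceq\nabla^2f(\theta)\preceq\kappa F$, the function $f\circ g$ has condition number $O(\kappa^3)$. Accelerated gradient descent then converges in $\tilde O(\kappa^{3/2})$ steps, with no polynomial dependence on the dimension or the initial conditioning.

## 8 Conclusion and Limitations

**Conclusion.** An optimizer can match the accelerated rate of the best parameterization in any reductive orbit, using gradient sets whose size is about the rank of the group. For attention and Kronecker groups this size is necessary. Rescalings, which commute, cost only logarithmic factors.

**Limitations and future work.** The accelerated rate is proved for quadratic models with exact gradients. For general convex losses we obtain only the exponent $3/2$. The logarithmic factors are large, and we have not run experiments. The initialization in Theorem 6.4 uses few gradients, but we do not bound its computational cost. The lower bound on set size covers groups with a gauge, and it does not determine the optimal total number of gradients over all steps.

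## References

[1] Y. Gelberg, Y. Eitan, A. Navon, A. Shamsian, T. Putterman, M. Bronstein, H. Maron. GradMetaNet: An equivariant architecture for learning on gradients. NeurIPS 2025.

[2] B. Neyshabur, R. Salakhutdinov, N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. NeurIPS 2015.

[3] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML 2015.

[4] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS 2022.

[5] B. J. Kim. Same function, different trajectory: No standard optimizer is equivariant to transformer reparameterization. arXiv:2610.18085.

[6] T. T.-K. Lau, W. Su. Symmetry-compatible principle for optimizer design. arXiv:2605.18106.

[7] T. P. Shirodkar. Dead-direction conditioners: Gauge-equivariant preconditioning for deep networks. arXiv:2606.29176.

[8] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS 2023.

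[9] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS 2023.

[10] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. COLT 2025.

[11] M. L. Doğan, A. Ergür, E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. Preprint, 2025.

[12] G. Kempf, L. Ness. The length of vectors in representation spaces. Lecture Notes in Mathematics 732, 1979.

[13] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. FOCS 2019.

[14] C. Améndola, K. Kohn, P. Reichenbach, A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. SIAM J. Appl. Algebra Geom., 2021.

[15] H. Derksen, V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. SIAM J. Appl. Algebra Geom., 2021.

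[16] J. Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.

[17] J. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. SODA 2014.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.

[19] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[21] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[22] A. Knapp. *Lie Groups Beyond an Introduction*, 2nd ed., Chapters VI–VII. Birkhäuser, 2002.

[23] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.

## A Theory

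### A.1 Convergence of Gauge Descent

For a symmetric matrix $D$, define the seminorm
$$\|D\|_*=\max\{\operatorname{tr}(DX):X\in\mathfrak p,\ \|X\|\le1\}.$$
Since $I\in\mathfrak p$, we have $|\operatorname{tr}D|\le\|D\|_*\le\|D\|_1$. The proof uses two lemmas, which are proved afterwards.

**Lemma A.1.** *Let $A\succ0$, let $X$ be symmetric, and let $\varphi(t)=\frac1p\log\operatorname{tr}\big[(e^{tX/2}Ae^{tX/2})^p\big]$. Then $\varphi'(0)=\operatorname{tr}(A^pX)/\operatorname{tr}A^p$, and $0\le\varphi''(t)\le p\|X\|^2$ for all $t$.*

**Lemma A.2.** *Let $\rho\succeq0$ have trace one. Let $S=\frac1b\sum_{i=1}^b\zeta_i\zeta_i^\top$ with independent $\zeta_i\sim\mathcal N(0,\rho)$. Then $\mathbb E\|S-\rho\|_*^2\le3r(G)/b$.*

**Proof of Theorem 6.1.** Write $\kappa_*=\kappa_G(F)\le K$, and choose $g_*\in G$ with $I\preceq g_*^\top Fg_*\preceq\kappa_*I$. Since $2\log P\le p\delta$,
$$\log\frac{\lambda_{\max}(A)}{\lambda_{\min}(B)}\le\Phi_\lambda(g)\le\log\frac{\lambda_{\max}(A)}{\lambda_{\min}(B)}+\delta.\tag{2}$$
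In particular, $\Phi_\lambda(g_*)\le\log\kappa_*+\delta$ for every $\lambda>0$. We show that the loop maintains the invariant
$$u:=\Phi_\lambda(g)-\log\kappa_*-\delta\le3\delta.$$
At the start $A\preceq KI\preceq B$, so $u\le0$. Now assume the invariant at the beginning of an iteration. By (2),
$$\lambda_{\max}(A)\le e^{4\delta}\kappa_*\lambda_{\min}(B).\tag{3}$$

*Step 1: the true direction.* Let
$$\rho_+=\frac{A^p}{\operatorname{tr}A^p},\qquad \rho_-=\frac{B^{-p}}{\operatorname{tr}B^{-p}},\qquad D=\rho_+-\rho_-.$$
For $Y\in\mathfrak p$, apply Lemma A.1 to $(A,Y)$ and to $(B^{-1},-Y)$. The function $t\mapsto\Phi_\lambda(ge^{tY/2})$ is then convex, has derivative $\operatorname{tr}(DY)$ at zero, and has second derivative at most $2p\|Y\|^2$.

Write $h=g^{-1}g_*=e^{Y/2}o$ with $Y\in\mathfrak p$ and $o$ orthogonal. Since $\lambda\le K$ and $F\succeq I$, we have $B\preceq(1+K)A$. Thus (3) gives $\operatorname{cond}(A)\le e^4\kappa_*(1+K)$. As $h^\top Ah=g_*^\top Fg_*$,
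$$\operatorname{cond}(e^Y)=\operatorname{cond}(h^\top h)\le\kappa_*\operatorname{cond}(A)\le e^4K^4.$$
Hence $\|Y-\mu I\|\le\Delta$ for some scalar $\mu$. The potential is unchanged by the factor $o$, and $\operatorname{tr}D=0$. Convexity therefore gives
$$\Phi_\lambda(g_*)\ge\Phi_\lambda(g)+\operatorname{tr}(DY)\ge\Phi_\lambda(g)-\Delta\|D\|_*.$$
It follows that
$$\|D\|_*\ge u/\Delta.\tag{4}$$

*Step 2: the estimated direction.* In Lemma A.2, Markov's inequality gives $\|S-\rho\|_*\le\tau$ except with probability $1/(200J)$. On this event $|\operatorname{tr}S-1|\le\tau$, and so $\|S/\operatorname{tr}S-\rho\|_*\le2\tau$.

Apply this to the vectors $x_i/\sqrt{\operatorname{tr}A^p}\sim\mathcal N(0,\rho_+)$, conditionally on the past. The first term of $\hat D$ is then within $2\tau$ of $\rho_+$. Moreover, $\operatorname{tr}A^p\le a^p\le3\operatorname{tr}A^p$. Since $(3P)^{1/p}\le3$, this gives $\lambda_{\max}(A)\le a\le3\lambda_{\max}(A)$. Using $B=A+\lambda g^\top g$ and (3), we get
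$$B\preceq N\preceq aI+B\preceq(3e^4\kappa+1)B\preceq165\kappa B.$$
By the choice of $q$, the symmetric matrix $Q$ satisfies $(1-\gamma)B^{-1}\preceq Q\preceq(1+\gamma)B^{-1}$. Thus $\|Q-B^{-1}\|\le\gamma\|B^{-1}\|$, and
$$\|Q^p-B^{-p}\|_1\le P\big((1+\gamma)^p-1\big)\|B^{-1}\|^p\le2Pp\gamma\operatorname{tr}B^{-p}.$$
After normalizing, $\|Q^p/\operatorname{tr}Q^p-\rho_-\|_1\le4Pp\gamma=\tau$.

Conditionally on $Q$, the vectors $y_i$ are Gaussian with covariance $Q^p$. A second application of Lemma A.2 places the second term of $\hat D$ within $2\tau$ of $Q^p/\operatorname{tr}Q^p$. Altogether, except with probability $1/(100J)$,
$$\|\hat D-D\|_*\le5\tau=\frac{\delta}{2\Delta}.\tag{5}$$

*Step 3: the update.* By (4), (5) and the choice of $X$,
$$\operatorname{tr}(DX)\ge\|D\|_*-2\|\hat D-D\|_*\ge(u-\delta)/\Delta.$$
The bound on the second derivative gives
$$\Phi_\lambda(ge^{-\eta X/2})\le\Phi_\lambda(g)-\frac{\eta(u-\delta)}\Delta+p\eta^2.$$
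For $\lambda'\le\lambda$ we have $F+\lambda'I\succeq(\lambda'/\lambda)(F+\lambda I)$. By monotonicity of eigenvalues, lowering the damping increases the potential by at most $\log(\lambda/\lambda')=\delta\eta/\Delta$. Since $p\eta^2=\delta\eta/\Delta$, the new value of $u$ is at most
$$\Big(1-\frac\eta\Delta\Big)u+\frac\eta\Delta\,3\delta\le3\delta.$$

*Step 4: the output.* By a union bound, the invariant survives all $J$ iterations with probability at least $0.99$. At the end $\lambda\le\delta$, so $B\preceq(1+\delta)A$. Then (3) gives $\operatorname{cond}(A)\le e^{5\delta}\kappa_*$.

Each of $p$, $\Delta/\delta$, $\log(K/\delta)$ and $\log(1/\gamma)$ is $O(\Lambda)$. Hence $J=O(\Lambda^4)$ and $b=O(r(G)\Lambda^6)$. An iteration takes $\frac p2(1+\deg q)=O(\sqrt\kappa\,\Lambda^2)$ steps. The last claim is the standard bound for conjugate gradients. ∎

**Proof of Lemma A.1.** It suffices to treat $t=0$, since we may replace $A$ by $e^{tX/2}Ae^{tX/2}$. Let $Z(t)=\operatorname{tr}[(Ae^{tX})^p]$, so that $\varphi=\frac1p\log Z$. Differentiating,
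$$Z'(0)=p\operatorname{tr}(A^pX),\qquad Z''(0)=p\sum_{j=1}^pm_j,\qquad m_j=\operatorname{tr}(A^jXA^{p-j}X).$$
In an eigenbasis of $A$ with eigenvalues $a_i$, we have $m_j=\sum_{i,l}a_i^ja_l^{p-j}X_{il}^2$. The weighted AM–GM inequality gives $m_j\le\operatorname{tr}(A^pX^2)\le Z(0)\|X\|^2$. Keeping only the terms with $i=l$ and applying Cauchy–Schwarz gives $m_j\ge(\operatorname{tr}A^pX)^2/Z(0)$. Both bounds now follow from
$$\varphi''(0)=\sum_{j=1}^p\Big[\frac{m_j}{Z(0)}-\Big(\frac{\operatorname{tr}A^pX}{Z(0)}\Big)^2\Big].\qquad∎$$

**Proof of Lemma A.2.** Fix a splitting that attains $r=r(G)$. We first show that each space $\mathfrak q=\mathfrak p|_{V_\alpha}$ has a Euclidean norm $|\cdot|$ with
$$\|X\|\le|X|\le\sqrt r\,\|X\|.\tag{6}$$
For rescalings and attention, the Frobenius norm on the block works.

In general, $[\mathfrak q,\mathfrak q]\oplus\mathfrak q$ is a Lie algebra closed under transposition, and is therefore reductive. Let $U$ be the connected group of orthogonal matrices with Lie algebra $[\mathfrak q,\mathfrak q]$. We use the following standard facts [22].

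- There is a decomposition $\mathfrak q=\mathfrak q_0\oplus\dots\oplus\mathfrak q_m$, where $\mathfrak q_0$ is central and the other summands come from the noncompact simple ideals. Conjugation by $U$ fixes $\mathfrak q_0$ pointwise and preserves each $\mathfrak q_i$.
- A maximal commuting subspace has the form $\mathfrak a=\mathfrak q_0\oplus\mathfrak a_1\oplus\dots\oplus\mathfrak a_m$, with $\mathfrak a_i\subset\mathfrak q_i$. Every element of $\mathfrak q$ is $U$-conjugate to an element of $\mathfrak a$.
- The Weyl group is induced by the elements of $U$ that preserve $\mathfrak a$. It is a product of reflection groups, one acting irreducibly on each $\mathfrak a_i$.

By John's theorem [23], a symmetric convex body in dimension $d$ contains a unique ellipsoid of maximal volume and lies in its $\sqrt d$-fold dilate. Applied to the operator-norm ball of $\mathfrak a$, this gives a Euclidean norm that satisfies (6) on $\mathfrak a$. By uniqueness it is Weyl-invariant. The summands of $\mathfrak a$ are therefore orthogonal, and on each $\mathfrak a_i$ the squared norm is $c_i\operatorname{tr}X_i^2$ for some $c_i>0$. The formula $|X|^2=|X_0|^2+\sum_{i\ge1}c_i\operatorname{tr}X_i^2$ extends it to a $U$-invariant norm on $\mathfrak q$. Conjugating into $\mathfrak a$ proves (6).

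Now view the diagonal block $S_\alpha-\rho_\alpha$ as a linear functional on $\mathfrak p|_{V_\alpha}$, and let $|\cdot|'$ be the dual Euclidean norm. Elements of $\mathfrak p$ are block diagonal, so (6) gives
$$\|S-\rho\|_*\le\sqrt r\sum_\alpha|S_\alpha-\rho_\alpha|',\qquad |\zeta_\alpha\zeta_\alpha^\top|'\le\|\zeta_\alpha\|^2.$$
By independence and the Gaussian fourth moment,
$$\mathbb E\big(|S_\alpha-\rho_\alpha|'\big)^2\le\frac{\mathbb E\|\zeta_\alpha\|^4}b\le\frac{3(\operatorname{tr}\rho_\alpha)^2}b.$$
Minkowski's inequality and $\sum_\alpha\operatorname{tr}\rho_\alpha=1$ complete the proof. ∎

### A.2 Necessity of Sets of Gradients

**Lemma A.3.** *Let $\chi>1$ and $k\ge8(T+2)(bT+1)$. There is a distribution over quadratics on $\mathbb R^k$ with Hessian $\chi^{-1}I\preceq M\preceq\chi I$ with the following property. Every optimizer with $T$ steps and set size $b$ has error at least $\frac12\big(\frac{\chi-1}{\chi+1}\big)^{2T+2}$ with probability greater than $1/2$.*

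**Proof of Theorem 6.2.** Part (b) is Lemma A.3 with $k=P$ and $\chi=\sqrt\kappa$, after multiplying the loss by $\chi$.

For part (a), take $\chi=\kappa$. Place the quadratic of Lemma A.3 on the first row of $W$, and add half the squared norm of all other parameters. With $R=M^{-1/4}$, the matrix $h_R^\top Fh_R$ is block diagonal, with blocks

- $M^{1/2}$ on the first row of $W$ and on the rows of $W'$,
- $M^{-1/2}$ on the other rows of $W$,
- the identity elsewhere.

Its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$, so $\kappa_G(F)\le\kappa$. A product with $F$ can be simulated by one product with $M$, and the total error is at least the error on the first row. Lemma A.3 therefore applies. Multiplying the loss by $\kappa$ gives $I\preceq F\preceq\kappa^2I$. ∎

**Proof of Corollary 6.3.** Take $\kappa=C_\nu\log^{2\nu}(2P)$ and $K=\kappa^2$. For large $C_\nu$, the promised step count satisfies $T+1\le\kappa/8$. By Bernoulli's inequality, the bound in Theorem 6.2(a) then exceeds $1/4$. Hence $k<8(T+2)(bT+1)=O(b\kappa^2)$. ∎

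**Proof of Lemma A.3.** Let $m=T+1$ and $n_0=bT+1$. Let $x_0,\dots,x_m$ be the extreme points of the degree-$m$ Chebyshev polynomial $C_m$ rescaled to $[\chi^{-1},\chi]$, and let $\ell_0,\dots,\ell_m$ be their Lagrange basis polynomials. Both $C_m(x_l)=\pm1$ and $\ell_l(0)$ alternate in sign, so
$$\sigma:=\sum_l|\ell_l(0)|=|C_m(0)|\le\Big(\frac{\chi+1}{\chi-1}\Big)^m.$$
Put $\omega_l=|\ell_l(0)|/\sigma$. For any polynomial $\pi$ of degree at most $m$ with $\pi(0)=1$, interpolation gives $\sum_l\ell_l(0)\pi(x_l)=1$. By Cauchy–Schwarz,
$$\sum_l\omega_l\pi(x_l)^2\ge\sigma^{-2}.\tag{7}$$

Let $\Sigma$ be diagonal with eigenvalues $x_0,\dots,x_m$ and eigenspaces $E_l$ of dimensions $k_l\ge8n_0$. Fix $\bar c=\sum_lc_l$ with $c_l\in E_l$ and $\|c_l\|^2=x_l\omega_l$. The problem is $M=O\Sigma O^\top$ and $c=O\bar c$, where $O$ is Haar orthogonal. Note that $c^\top M^{-1}c=1$.

Fix the optimizer's randomness, and reveal $O$ gradually. At any time $O$ is known on a subspace $\mathcal V$, initially $\operatorname{span}(\bar c)$, and is conditionally uniform among orthogonal extensions. In each step, first reveal $O^\top v$ for all $b$ queries $v$. If $v\notin O\mathcal V$, the new direction is uniform in $\mathcal V^\perp$. We can generate it by projecting a fresh standard Gaussian vector $z_i$, so $\mathcal V$ grows by adjoining $z_i$. Then reveal $O$ on the $b$ vectors $\Sigma O^\top v$, which answers the queries.

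Treat the output $w$ as one more query for which only $O^\top w$ is revealed. By induction on the steps,
$$O^\top w=f_0(\Sigma)\bar c+\sum_{i=1}^{n_0}f_i(\Sigma)z_i,$$
where the $f_i$ are polynomials of degree at most $T$ and the $z_i$ are independent standard Gaussian vectors.

Let $Z_l\subset E_l$ be the span of the projections of the $z_i$, and let $\pi(x)=1-xf_0(x)$. The $E_l$-component of $O^\top(w-M^{-1}c)$ equals $-\pi(x_l)c_l/x_l$ modulo $Z_l$. Hence
$$\operatorname{err}(w)\ge\sum_l\omega_l\pi(x_l)^2(1-\psi_l),\qquad\psi_l=\frac{\|\operatorname{proj}_{Z_l}c_l\|^2}{\|c_l\|^2}.$$
Each $\psi_l$ has distribution $\mathrm{Beta}(\frac{n_0}2,\frac{k_l-n_0}2)$. Its mean is at most $1/8$, and its variance is at most $2n_0/k_l^2\le1/(32n_0)$. By Chebyshev's inequality, $\Pr(\psi_l>1/2)\le2/(9n_0)$. There are $T+2\le2n_0$ indices, so all $\psi_l\le1/2$ with probability at least $5/9$. On this event, (7) gives the claim. ∎

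### A.3 Exact Equivariance

**Proof of Theorem 6.4(a).** Let $\mathcal C$ be the set of parameter vectors that are supported on one block and have rank one there. This set is $G$-invariant. For $g\in G$, the matrix $g^\top g$ is block diagonal with Kronecker blocks, so it has an eigenbasis in $\mathcal C$.

Let $S=\frac1n\sum_i\xi_i\xi_i^\top$ and $\Gamma=400\kappa P/\beta^2$, and define the open set
$$\Omega=\{g\in G:\ \Gamma^{-1}<(gv)^\top S(gv)<\Gamma\ \text{ for all unit }v\in\mathcal C\}.$$
If $\Omega$ has finite positive left Haar measure, draw $g_0$ from the normalized measure on $\Omega$. Then run gauge descent on $L\circ(\Gamma g_0)$ with $K=\kappa\Gamma^4$, and map its iterates back by $\Gamma g_0$. Otherwise, stay at $\theta=0$.

Reparameterizing by $h$ turns $S$ into $h^\top Sh$ and $\Omega$ into $h^{-1}\Omega$. By left invariance, $g_0$ becomes $h^{-1}g_0$ in law. The problem passed to gauge descent thus has the same law, which proves equivariance.

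By equivariance, we may assume in the analysis that $I\preceq F\preceq\kappa I$. With probability at least $0.99$ we have $\|S\|\le\operatorname{tr}S\le100\kappa P$. For a fixed unit vector $v$, condition (1) and a Chernoff bound give $v^\top Sv\ge\beta^2/2$ except with probability $e^{-\beta n/8}$.

Let $\epsilon_0=\beta/(50\sqrt{\kappa P})$. The unit vectors of $\mathcal C$ have an $\epsilon_0$-net of size at most $P(6/\epsilon_0)^s$. For the stated $n$, the lower bound holds on the whole net with probability at least $0.99$. Since $v\mapsto\sqrt{v^\top Sv}$ is $10\sqrt{\kappa P}$-Lipschitz, every unit $v\in\mathcal C$ then satisfies
$$\Gamma^{-1}<\beta^2/4\le v^\top Sv\le100\kappa P<\Gamma.$$

On this event $I\in\Omega$. For $g\in\Omega$ and unit $v\in\mathcal C$, applying the same bounds to $gv/\|gv\|$ gives $\Gamma^{-2}<\|gv\|^2<\Gamma^2$. Hence all singular values of $g$ lie in $(\Gamma^{-1},\Gamma)$. So $\Omega$ is nonempty, open and relatively compact, and
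$$I\preceq(\Gamma g_0)^\top F(\Gamma g_0)\preceq\kappa\Gamma^4I.$$
Theorem 6.1 applies, and the total failure probability is at most $0.03$. ∎

**Proof of Theorem 6.4(b).** Write the components of the $i$-th gradient on $W$ and $W'$ as $x_iy_i^\top$ and $x_i'y_i'^\top$, with $y_i,y_i'\in\mathbb R^k$. Take $y_i'=0$ if $W'$ is absent. The map $h_R^\top$ multiplies these components on the right by $R^\top$ and $R^{-1}$, respectively.

Since $n<k$, there are nonzero vectors $w\perp y_1,\dots,y_n$ and $u\perp y_1',\dots,y_n'$. Let $R_t=\exp(t\,uw^\top)$ and $h_t=h_{R_t}$. Then $h_t^\top$ fixes all $n$ gradients, while $\|h_t^{-1}\|$ is unbounded over $t\in\mathbb R$.

An equivariant rule would give a random preconditioner $\Pi\succ0$ with the same law as $h_t^{-1}\Pi h_t^{-\top}$ for every $t$. But
$$\|h_t^{-1}\Pi h_t^{-\top}\|\ge\lambda_{\min}(\Pi)\,\|h_t^{-1}\|^2,$$
which tends to infinity almost surely along a sequence of values of $t$. This is impossible for random matrices with a common law. ∎
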